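\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sset}{\mathbb{S}}
\newcommand{\Aset}{\mathbb{A}}
\newcommand{\Bset}{\mathbb{B}}

\begin{document}

\title{From $\log N$ to an Iterated Logarithm: Frequency Codes for Stable Recovery of Velocity-Separated Extended Targets in Stepped Frequency Radars}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A randomized stepped frequency radar with $M$ carriers needs $N\ge KM$ pulses to recover $K$ extended targets. If the carriers are drawn independently, some scenes with well-separated velocities need order $KM\log K$ pulses. We show that a different random code, chosen without knowledge of the scene, replaces this logarithm by an iterated logarithm and a factor depending on $M$. Fix $s\ge1$ and let $\ell$ be the $(s-1)$-fold iterated logarithm of $N$. For any prescribed unambiguous velocities separated by $s+1$ Doppler cells, order $KM\log(M\ell/\epsilon)$ pulses keep the smallest singular value of the observation matrix bounded below with probability $1-\epsilon$. With a separation of order $s$ cells, order $KM\log^4(M\ell/\epsilon)$ pulses let gridless block sparse recovery reconstruct any prescribed scene exactly, and stably in noise. The constants are polynomial in $s$. No grid or statistical target model is assumed, and the carriers may span an octave. For fixed $M\ge4(s+1)$ and $s\ge2$, no deterministic code achieves the singular value bound for all such velocity sets in the narrowband model.
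\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} randomized stepped frequency radar (RSFR) selects the carrier of each of its $N$ pulses at random from $M$ frequencies. It thereby obtains high range resolution with a narrowband receiver and a waveform that is hard to predict \cite{Axelsson,Huang}. At such a resolution a target covers many range cells. This \emph{extended target} is described by one velocity and $M$ complex numbers, so at most $N/M$ targets can be recovered.

Wang, Huang and Liu \cite{Wang} treated each target as a block of a block sparse vector. Using the conditioning theorem of \cite{Bajwa}, they showed that mixed $\ell_{2,1}$ minimization recovers order $N/(M\log MN)$ targets. Their velocities are random and lie on a grid, and their range profiles are random. They also neglect the dependence of the Doppler shift on the carrier, and leave the wideband case open.

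Later work removes the logarithm when the scene is random. Gaussian phase transition curves were compared with the radar problem in \cite{Li}. For subsampled Fourier matrices, linear sparsity is attainable on random supports \cite{Chen}, and the Gaussian threshold holds for random supports and phases \cite{Projection}. These results do not cover a prescribed scene, such as a group of targets with regularly spaced velocities.

For a prescribed signal, order $K\log N$ independent Fourier samples suffice on a grid, and a Dirac comb shows that the logarithm cannot in general be dropped \cite{CRT}. The gridless guarantees for separated frequencies have a further logarithmic factor \cite{Tang,Yang,Poon}. One fixed sample set of size proportional to $N$ can recover all on-grid signals of sparsity of order $N/(\log N\log\log N)$ \cite{BIK}.

There are two known ways to obtain a stable observation matrix without a logarithm. If the velocities are known before transmission, repeated use of the Marcus--Spielman--Srivastava theorem \cite{MSS,NOU} gives a suitable code with order $KM$ pulses. Alternatively, the radar can dwell on each carrier for $N/M$ consecutive pulses, which makes its velocity resolution $M$ times coarser. It is natural to ask whether a radar that knows nothing about the scene, and keeps its resolution up to a constant factor, must pay the factor $\log N$.

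In this paper we show that it need not. We construct a random code with $s$ segments. Let $\ell$ be the $(s-1)$-fold iterated logarithm of $N$, and let the velocities be fixed before the code is drawn. If they are $s+1$ Doppler cells apart, then order
\[
KM\log(M\ell/\epsilon)
\]
pulses give a bounded noise gain for all range profiles at once, with probability $1-\epsilon$ (Theorem~\ref{thm:sv}). If the separation is a larger constant multiple of $s$ and the logarithm is raised to the fourth power, then convex recovery finds both the velocities and the profiles (Theorem~\ref{thm:rec}). Both results allow continuous velocities and a bandwidth of up to an octave.

For fixed $M$ and $\epsilon$, two segments thus recover order $N/(\log\log N)^4$ targets, and three recover order $N/(\log\log\log N)^4$. Independent hopping fails on some separated scenes beyond order $N/\log N$, whatever the decoder (Theorem~\ref{thm:iid}). In the narrowband model with $M\ge4(s+1)$, every deterministic code is unstable on some separated set of about $N/(\log N)^{0.02}$ velocities (Theorem~\ref{thm:det}).

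Each segment of the code reads a random table of carriers at a random speed. A target then interferes mainly with the targets near one arithmetic progression of Doppler frequencies. Consequently the logarithm of the table size appears in place of $\log N$. The few targets whose progressions are crowded are passed to the next segment. Because they are few, that segment can afford an exponentially larger table.

Several ingredients come from elsewhere. Sampling sets defined by a rotation are the simple quasicrystals of \cite{Matei}. Hashing a spectrum by a random dilation is standard in sparse Fourier transforms \cite{Gilbert,HIKP}. The closest use of rapidly shrinking exceptional sets is due to Kapralov \cite{Kapralov}, who estimates $K$ prescribed Fourier coefficients of a fixed signal from $O(K)$ samples. Here we need a bound that holds for all amplitudes and noise vectors. We also need it for $M$ \emph{disjoint} sample sets, since a pulse has only one carrier.

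Section~\ref{sec:model} gives the signal model, and Section~\ref{sec:tools} describes the decoder and the known bounds that we use. Section~\ref{sec:main} constructs and analyzes the code. Section~\ref{sec:compare} compares it with independent and deterministic codes, and Section~\ref{sec:conclusion} concludes.

We write $e(x)=\exp(2\pi\mathrm{i}x)$ and $\T=\mathbb{R}/\mathbb{Z}$, and $|\theta|_\T$ is the distance from $\theta$ to the nearest integer. Vectors and matrices are boldface, and $\|\cdot\|$ is the spectral norm. A \emph{polynomial} is a finite sum $Q(\theta)=\sum_nq_ne(-n\theta)$. Its \emph{spectrum} is $\{n:q_n\ne0\}$, and $\|Q\|_2^2=\sum_n|q_n|^2$. Integrals in $\theta$ or $\phi$ are over $\T$. We write $X\lesssim Y$ if $X\le cY$ for an absolute constant $c$, and $X\lesssim_sY$ if $X\le(2s)^cY$.

\section{RSFR Signal Model}
\label{sec:model}

\subsection{Transmission and returns}

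We use the model of \cite{Huang,Wang} for one coarse range bin. Pulse $n\in\{0,\dots,N-1\}$ has carrier $f_c+C_n\Delta f$, where $C_n\in\mathbb{M}:=\{0,\dots,M-1\}$ and $M\ge2$. The sequence $(C_n)$ is the \emph{code}, and $\Omega_m:=\{n:C_n=m\}$.

On carrier $m$ the Doppler shift is scaled by $\xi_m=1+m\Delta f/f_c$. We assume only that
\[
1\le\xi_0\le\dots\le\xi_{M-1}\le2 .
\]
The narrowband model analyzed in \cite{Wang} is the case $\xi_m\equiv1$.

Target $k\in\Sset:=\{0,\dots,K-1\}$ has velocity frequency $\nu_k$. Its scatterers have coefficients $\gamma_{kl}$ and range frequencies $f_{kl}$. They affect the echo only through the vector $\bm x_k\in\mathbb{C}^M$ with entries
\[
[\bm x_k]_m=\sqrt{N/M}\sum\nolimits_l\gamma_{kl}\,e(mf_{kl}).
\]
For on-grid ranges, $\bm x_k$ is the unitary Fourier transform of the range profile used in \cite{Wang}. We call $\bm x_k$ the \emph{profile} and allow it to be any nonzero vector. The samples are
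\begin{equation}
\label{eq:model}
y_n=\sqrt{\frac MN}\sum_{k\in\Sset}[\bm x_k]_{C_n}\,e(n\xi_{C_n}\nu_k)+w_n .
\end{equation}

\subsection{Matrix form and separation}

Stacking the profiles turns \eqref{eq:model} into $\bm y=\bm\Psi_\Sset\bm x+\bm w$, where $\bm\Psi_\Sset\in\mathbb{C}^{N\times KM}$. When the velocities are known, the worst-case noise gain of least squares is $1/\sigma_{\min}(\bm\Psi_\Sset)$.

A Doppler cell has width $1/N$. We call the velocities \emph{$\delta$-separated} if
\[
\nu_k\in\mathbb{V}:=\Big[0,\frac{1-\delta}{\xi_{M-1}}\Big],\qquad|\nu_k-\nu_l|\ge\delta\quad(k\ne l).
\]
The first condition excludes Doppler ambiguity. Together the two conditions imply that, for every $m$, the points $\xi_m\nu_k$ are at least $\delta$ apart on $\T$.

\section{Block Sparse Recovery and Known Bounds}
\label{sec:tools}

\subsection{Gridless block sparse recovery}

The scene is the $\mathbb{C}^M$-valued measure $\bm\mu=\sum_k\bm x_k\delta_{\nu_k}$ on $\mathbb{V}$. For any such measure $\bm\mu'$, with components $\mu'_m$, put
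\[
[\bm\Psi\bm\mu']_n=\sqrt{M/N}\int_{\mathbb{V}}e(n\xi_{C_n}\nu)\,d\mu'_{C_n}(\nu).
\]
Let $|\bm\mu'|_p$ be its variation measure for the $\ell_p$ norm on $\mathbb{C}^M$. Given that $\|\bm w\|_2\le\eta$, we solve
\begin{equation}
\label{eq:tv}
\min_{\bm\mu'}\ |\bm\mu'|_p(\mathbb{V})\quad\text{s.t.}\quad\|\bm\Psi\bm\mu'-\bm y\|_2\le\eta .
\end{equation}
For $p=2$ this is the gridless form \cite{Yang} of the mixed $\ell_{2,1}$ minimization in \cite{Wang}. We also consider $p=1$.

\subsection{Known bounds}

We use two classical facts. By Bernstein's inequality, a polynomial with spectrum in $[-n,n]$ satisfies $\|Q'\|_\infty\le2\pi n\|Q\|_\infty$. Next, let the points $\theta_k$ be $\delta$ apart on $\T$, and let $I$ be an interval of more than $1/\delta$ integers. Then \cite{MV}
\[
\sum_{n\in I}\Big|\sum_ka_ke(n\theta_k)\Big|^2\ge(|I|-1/\delta)\sum_k|a_k|^2 .
\]
Minimum-norm interpolation and the Cauchy--Schwarz inequality therefore give polynomials $H_k$ with spectrum in $I$ and
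\begin{equation}
\label{eq:interp}
H_k(\theta_l)=1_{\{k=l\}},\qquad\|H_k\|_\infty^2\le\frac{|I|}{|I|-1/\delta}.
\end{equation}

We also use the following probabilistic bounds.

\begin{theorem}[\cite{RV}, {\cite[Lemma 12.36]{FR}}]
\label{thm:rv}
Let $\bm a_1,\dots,\bm a_L\in\mathbb{C}^d$ have entries of modulus at most $B$, where $r\le L\le d$ and $d\ge2$. For independent random signs $\varepsilon_i$,
\[
\E\sup_{\bm z}\Big|\sum_i\varepsilon_i|\bm a_i^H\bm z|^2\Big|\lesssim B\sqrt r\log^2\!d\ \sup_{\bm z}\Big(\sum_i|\bm a_i^H\bm z|^2\Big)^{1/2},
\]
where $\bm z$ ranges over the $r$-sparse unit vectors.
\end{theorem}

We combine this with Talagrand's inequality \cite{KR}. Let $Z$ be the supremum of $|\sum_if_i(X_i)|$ over a countable family, where the $X_i$ are independent. Suppose that the summands are centered and bounded by $b$, and that each sum has variance at most $v$. Then $Z\lesssim\E Z+\sqrt{vu}+bu$ with probability at least $1-e^{-u}$.

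\begin{theorem}[\cite{Tropp,BvH}]
\label{thm:mat}
Let $\bm Y=\sum_i(\bm Z_i-\E\bm Z_i)$, where the $\bm Z_i$ are independent $d\times d$ matrices with $\|\bm Z_i\|\le b$. Suppose that $\sum_i\E\bm Z_i\bm Z_i^H$ and $\sum_i\E\bm Z_i^H\bm Z_i$ have norm at most $\sigma^2$. Suppose also that $\sum_i\E|\operatorname{tr}\bm B^H\bm Z_i|^2\le v^2\|\bm B\|_F^2$ for every $\bm B$. For $u\ge\log2d$, each of the following holds with probability at least $1-8de^{-u}$:
\begin{align}
\|\bm Y\|&\lesssim\sigma\sqrt u+bu,\label{eq:bern}\\
\|\bm Y\|&\lesssim\sigma+\sqrt{v\sigma}\,u^{3/4}+v\sqrt u+(b\sigma^2u^2)^{1/3}+bu.\label{eq:bvh}
\end{align}
\end{theorem}

The first is the matrix Bernstein inequality. The second is the sharp concentration inequality of \cite{BvH}, applied to the Hermitian dilation of $\bm Y$. Its leading term has no logarithmic factor.

\section{Code Design and Performance Analysis}
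\label{sec:main}

We define the code in Subsection~\ref{sub:code} and relate each segment to its table in Subsection~\ref{sub:lift}. The two main theorems follow in Subsections~\ref{sub:sv} and~\ref{sub:rec}.

\subsection{The code}
\label{sub:code}

Fix an integer $s\ge1$ and $0<\epsilon<1$. Put
\[
\ell_s=N,\qquad\ell_t=\max(1,\log\ell_{t+1})\ \ (t<s),\qquad\ell=\ell_1 .
\]
For a sufficiently large absolute constant $c_0$, let
\[
R=(2s)^{c_0}M/\epsilon,\qquad L_t=2\lceil(R\ell_t)^7\rceil .
\]
Cut the pulse train into $s$ segments of $\lfloor N/s\rfloor$ consecutive pulses. Segment $t$ is coded as follows, with $L=L_t$. All random choices are independent.

\begin{enumerate}
\item \emph{Table.} For each node $i\in\mathbb{Z}/L\mathbb{Z}$, draw a position $X_i$ uniformly from $[i/L,(i+1)/L)$, a label $m_i$ uniformly from $\mathbb{M}$, and a fair bit $o_i$. The node is \emph{active} if $(o_i,o_{i+1})=(1,0)$.
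\item \emph{Speed.} Draw $\alpha$ uniformly from $\T$.
\item \emph{Reading.} Set $C_n=m_i$ if $|n\alpha-X_i|_\T<1/(2L)$ for an active node $i$.
\end{enumerate}

Active nodes are never adjacent, so at most one node claims a pulse. The unclaimed pulses play no part in the proofs, and we give them independent uniform carriers. Each $C_n$ is then uniform on $\mathbb{M}$. The law of the code depends only on $N$, $M$, $s$ and $\epsilon$.

The analysis uses a small parameter $\kappa=(2s)^{-c_2}$, and the theorems use $\Gamma=(2s)^{c_1}$. The absolute constants are chosen large in the order $c_2$, $c_0$, $c_1$. The constants implied by $\lesssim$ and $\lesssim_s$ do not depend on these three. Throughout, $N\ge\Gamma$, which the hypotheses of both theorems imply.

\subsection{From a table to the pulses}
\label{sub:lift}

Fix a carrier $m$ and write $\theta_k=\xi_m\nu_k$. A polynomial with spectrum in $\Omega_m$ is a Doppler filter that uses only the pulses on this carrier. Our aim is to imitate a filter that uses a whole segment by one of this kind.

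Fix a segment, and let $n_*=\lfloor N/(10s(s+1))\rfloor$. The \emph{core} of the segment is what remains after $n_*$ pulses are removed from each end. Put
\[
W(\theta)=(1+N|\theta|_\T)^{-2}.
\]
Then $\int W\le2/N$, and $\sum_kW(\theta-\theta_k)\lesssim1$ when $\delta\ge1/N$.

Let $V$ be the polynomial whose coefficients form a trapezoid that equals $1$ on the core and $0$ outside the segment. It is a normalized product of two Dirichlet kernels, so
\begin{equation}
\label{eq:V}
|V(\theta)|\lesssim_sNW(\theta),\qquad\int|V|\lesssim_s1 .
\end{equation}

Let $\zeta_i$ indicate that node $i$ is active with label $m$, so that $\E\zeta_i=1/(4M)$. Define the $L\times(2L^3+1)$ matrix
\[
[\bm A]_{i,j}=\sqrt{4M/L}\;\zeta_i\,e(jX_i),\qquad|j|\le L^3 .
\]
Then $\E\bm A^H\bm A=\bm I$, and rows whose indices have the same parity are independent. We use the formula for $[\bm A^H\bm c]_j$ for all integers $j$. Its modulus is at most $2\sqrt M\|\bm c\|_2$.

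Let $\chi_j=\operatorname{sinc}^2(j/(2L))$, where $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. These weights satisfy
\[
\sum_j\chi_j=2L,\qquad\sum_{|j|>L^3}\chi_j\lesssim\frac1L,\qquad\chi_j\ge\frac4{\pi^2}\ \ (|j|\le L).
\]

\begin{lemma}
\label{lem:lift}
Let $P$ have spectrum in the core. Define
\begin{equation}
\label{eq:z}
z_j(\phi)=P(\phi+j\alpha)/\chi_j\quad(0\le j<L),
\end{equation}
and $z_j=0$ for other $j$. Let $\bm c:\T\to\mathbb{C}^L$ be bounded and measurable, and put $h_j=[\bm A^H\bm c]_j-z_j$. There is a polynomial $Q$ with spectrum in $\Omega_m$ such that
\begin{align}
\|Q\|_2^2&\le\frac{16M}L\int\|\bm c(\phi)\|_2^2\,d\phi,\label{eq:norm}\\
(Q-P)(\theta)&=\frac1L\int\sum_j\chi_jh_j(\phi)V(\theta-\phi-j\alpha)\,d\phi.\label{eq:err}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lift}.
\end{proof}

The task is thus to approximate $\bm z(\phi)$ by $\bm A^H\bm c$. The size of this problem is set by $L$ rather than by $N$. It can be solved when few targets lie near the progression $\phi+j\alpha$.

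To measure this, give the targets weights $1\le\omega_k\le M+1$. For $\Aset\subset\Sset$ write $\omega(\Aset)=\sum_{k\in\Aset}\omega_k$ and
\begin{align*}
\lambda_\Aset(\theta)&=\sum_{k\in\Aset}\omega_kW(\theta-\theta_k),\\
\Lambda_\Aset(\phi)&=\frac1L\sum_j\chi_j\lambda_\Aset(\phi+j\alpha).
\end{align*}
We call $\Lambda_\Aset$ the \emph{load}. The next lemma shows that large loads are rare for every arrangement of the targets.

\begin{lemma}
\label{lem:load}
If $\omega(\Aset)\le N\tau/8$, then the expected Lebesgue measure of $\{\phi:\Lambda_\Aset(\phi)>\tau\}$ is $\lesssim M/(L\tau)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:load}.
\end{proof}

Segment $t$ will receive a set $\Sset_t$ of targets and pass on a subset $\Sset_{t+1}$. The table sizes are chosen so that nothing is left at the end.

\begin{lemma}
\label{lem:peel}
Let $\tau_t\ge\kappa/(M\log^4L_t)$. Let $\Sset=\Sset_1\supset\dots\supset\Sset_{s+1}$, where $\Sset_t$ is determined by the segments before $t$. Suppose that
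\begin{equation}
\label{eq:inv}
\omega(\Sset_t)\le N\tau_t/8
\end{equation}
holds for $t=1$. Suppose also that, whenever \eqref{eq:inv} holds, the expectation over segment $t$ satisfies
\begin{equation}
\label{eq:step}
\E\,\omega(\Sset_{t+1})\lesssim\kappa^{-2}NM^3(\log^4L_t)/L_t .
\end{equation}
Then $\Sset_{s+1}=\emptyset$ with probability at least $1-\epsilon/(2M)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:load}.
\end{proof}

\subsection{Bound on the smallest singular value}
\label{sub:sv}

In this subsection $\delta=(s+1)/N$ and $\omega_k=1$. We take $\tau_1=\kappa/(M\log L_1)$, and $\tau_t=\kappa/(M\log^4L_t)$ for $t\ge2$.

A later segment serves few targets, but it receives echoes from all of them. The following lemma therefore controls the error on the whole of $\Sset$.

\begin{lemma}
\label{lem:l2}
Suppose that $K\le N\tau_1/8$. There are sets $\Sset_t$ that satisfy the hypotheses of Lemma~\ref{lem:peel} and have the following property. For every $t$ and every $\bm u\in\mathbb{C}^K$ supported on $\Sset_t\setminus\Sset_{t+1}$, some $Q$ with spectrum in $\Omega_m$ satisfies
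\begin{align*}
\|Q\|_2^2&\lesssim_s(M/N)\|\bm u\|_2^2,\\
\sum_{l\in\Sset}|Q(\theta_l)-u_l|^2&\lesssim_s\kappa^{1/3}\|\bm u\|_2^2 .
\end{align*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:l2}.
\end{proof}

\begin{theorem}
\label{thm:sv}
Fix any $K$ velocities that are $(s+1)/N$-separated, and draw the code of Subsection~\ref{sub:code}. If
\begin{equation}
\label{eq:cond1}
N\ge\Gamma KM\log(M\ell/\epsilon),
\end{equation}
then $\sigma_{\min}(\bm\Psi_\Sset)\ge1/\Gamma$ with probability at least $1-\epsilon$.
\end{theorem}
\begin{proof}
Since $\log L_1\lesssim c_0s\log(M\ell/\epsilon)$, condition \eqref{eq:cond1} gives $K\le N\tau_1/8$. By Lemmas~\ref{lem:peel} and~\ref{lem:l2}, with probability at least $1-\epsilon$ we have $\Sset_{s+1}=\emptyset$ for every carrier.

Fix $m$ and any $\bm x$, and put $u_k=[\bm x_k]_m$. Split $\bm u$ over the sets $\Sset_t\setminus\Sset_{t+1}$ and add the polynomials of Lemma~\ref{lem:l2}. For small $\kappa$, the values of the sum $Q$ at the points $\theta_l$ are within $\|\bm u\|_2/2$ of $\bm u$ in $\ell_2$. Moreover, $\|Q\|_2\lesssim_s\sqrt{M/N}\|\bm u\|_2$.

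With $f_n=\sum_ku_ke(n\theta_k)$, we obtain
\[
\tfrac12\|\bm u\|_2^2\le\Big|\sum_ku_k\overline{Q(\theta_k)}\Big|=\Big|\sum_{n\in\Omega_m}\bar q_nf_n\Big| .
\]
Hence $\|\bm u\|_2^2\lesssim_s(M/N)\sum_{n\in\Omega_m}|f_n|^2$. Summing over $m$ gives $\|\bm x\|_2^2\lesssim_s\|\bm\Psi_\Sset\bm x\|_2^2$.
\end{proof}

For $s=1$, condition \eqref{eq:cond1} has the order $KM\log MN$ found in \cite{Wang}. Each additional segment applies one more logarithm to $N$.

\subsection{Recovery condition}
\label{sub:rec}

When the velocities are unknown, the filters must be controlled at every Doppler frequency. The next lemma does this. It transfers the quotient property of $\bm A$, in the sense of \cite{Woj}, from the table to the pulses.

\begin{lemma}
\label{lem:unif}
With probability at least $1-1/L$, the table of a segment has the following property for carrier $m$. For every $\alpha$ and every $P$ with spectrum in the core, some $Q$ with spectrum in $\Omega_m$ satisfies $\|Q\|_2\lesssim\sqrt M\|P\|_2$ and
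\[
\|Q-P\|_\infty^2\lesssim_sM\log^4\!L\ \sup_\phi\frac1L\sum_{j=0}^{L-1}|P(\phi+j\alpha)|^2 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:unif}.
\end{proof}

From now on $\delta=\Delta s/N$, where $\Delta$ is a sufficiently large absolute constant, and $\tau_t=\kappa/(M\log^4L_t)$ for all $t$. Put
\[
\varrho(\nu)=\min\big(1,\,N\min\nolimits_k|\nu-\nu_k|\big).
\]
We apply Lemma~\ref{lem:unif} to combinations of the following filters.

\begin{lemma}
\label{lem:atoms}
For each carrier, target $k$ and segment, there are polynomials $F_k$ and $\tilde F_k$ with spectrum in the core and with these properties.
\begin{enumerate}
\item Both are $\lesssim_sW(\theta-\theta_k)$ in modulus, and both have a double zero at every $\theta_l$ with $l\ne k$.
\item $F_k(\theta_k)=1$. Any value of modulus at most $1$ and derivative of modulus at most $2\pi N$ at $\theta_k$ are attained by some $aF_k+a'\tilde F_k$ with $|a|,|a'|\lesssim_s1$.
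\item Write $F_k^{(m)}$ to show the carrier. However a segment is chosen for each pair $(k,m)$,
\[
1-\sum_k\max_m|F_k^{(m)}(\xi_m\nu)|\gtrsim_s\varrho(\nu)^2\qquad(\nu\in\mathbb{V}).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:atoms}.
\end{proof}

\begin{lemma}
\label{lem:exact}
Fix a carrier and weights with $\omega(\Sset)\le2K\le N\tau_1/8$. With probability at least $1-\epsilon/M$, the targets can be assigned to segments so that the following holds. For every
\[
P=\sum\nolimits_k(a_kF_k+a_k'\tilde F_k),\qquad|a_k|^2,|a_k'|^2\le\omega_k,
\]
there is a $Q$ with spectrum in $\Omega_m$ such that $Q-P$ has a double zero at every $\theta_k$, and
\[
\|Q-P\|_\infty\lesssim_s\sqrt\kappa,\qquad\|Q\|_2\lesssim_s\sqrt{KM/N}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

We can now state the recovery guarantee. Let $\mathbb{U}_k=\{\nu\in\mathbb{V}:|\nu-\nu_k|\le1/N\}$.

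\begin{theorem}
\label{thm:rec}
Fix any $K$ velocities that are $\Delta s/N$-separated, and any profiles. Draw the code of Subsection~\ref{sub:code}, let $p\in\{1,2\}$, and suppose that
\begin{equation}
\label{eq:cond2}
N\ge\Gamma KM\log^4(M\ell/\epsilon).
\end{equation}
Then, with probability at least $1-\epsilon$, the following holds for all $\eta\ge0$ and all $\|\bm w\|_2\le\eta$. Every minimizer $\hat{\bm\mu}$ of \eqref{eq:tv} satisfies
\begin{equation}
\label{eq:bound}
\sum_k\|\hat{\bm\mu}(\mathbb{U}_k)-\bm x_k\|_1+\int_{\mathbb{V}}\varrho^2\,d|\hat{\bm\mu}|_1\le\Gamma\sqrt{KM}\,\eta .
\end{equation}
In particular, $\hat{\bm\mu}=\bm\mu$ when $\eta=0$. For $p=1$, one event of this probability serves all profiles simultaneously.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rec}.
\end{proof}

The first term in \eqref{eq:bound} is the error in the profiles, and the second measures the mass placed at wrong velocities. The factor $\sqrt{KM}$ is the one that converts an $\ell_2$ error in $KM$ unknowns into an $\ell_1$ error.

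Let $\log^*N$ be the number of logarithms needed to bring $N$ down to at most $1$. The choice $s=\log^*N+1$ gives $\ell=1$. At a separation of order $\log^*N$ cells, the overhead and the noise constants in both theorems then depend on $N$ only through a power of $\log^*N$.

\section{Comparison with Independent and Deterministic Codes}
\label{sec:compare}

\subsection{Independent codes}

The comb argument of \cite{CRT} shows that the usual code cannot match these guarantees. Since velocities are continuous, it applies for every $N$.

\begin{theorem}
\label{thm:iid}
Let the $C_n$ be independent and uniform, and suppose that $N\le\frac14KM\log K$. For the $1/(2K)$-separated velocities $\nu_k=k/(K\xi_{M-1})$, the matrix $\bm\Psi_\Sset$ is injective with probability at most $e^{-\sqrt K/2}$. For every decoder, some fixed choice of profiles is recovered from noiseless data with at most this probability.
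\end{theorem}
\begin{proof}
On carrier $M-1$, the possible echoes are all the sequences of period $K$. Injectivity therefore requires $\Omega_{M-1}$ to meet every residue class modulo $K$. The classes are missed independently, each with probability at least
\[
(1-1/M)^{N/K+1}\ge\tfrac12e^{-2N/(KM)}\ge\tfrac12K^{-1/2}.
\]
This proves the first claim. For the second, draw standard Gaussian profiles. If $\bm\Psi_\Sset$ is not injective, their conditional law given the code and the data has no atoms, so the decoder fails almost surely. Averaging over the profiles gives the claim.
\end{proof}

\subsection{Deterministic codes}

Theorem~\ref{thm:sv} fixes the velocities before the code is drawn. For fixed $M\ge4(s+1)$ and $s\ge2$, this order cannot be reversed.

\begin{theorem}
\label{thm:det}
Let $\xi_m\equiv1$, fix $D\ge1$ and $M\ge4D$, and let $N$ be sufficiently large. For every code there are $K=\lceil N/(\log N)^{0.02}\rceil$ velocities that are $D/N$-separated and satisfy
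\[
\sigma_{\min}(\bm\Psi_\Sset)\lesssim\sqrt M\,(\log N)^{-0.02}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:det}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For a prescribed scene with separated velocities, the factor $\log N$ in the pulse count of an RSFR can be replaced by any fixed iterated logarithm through the choice of the random code. This holds for the noise gain and for gridless block sparse recovery, with the carrier dependence of the Doppler shift retained.

The results are asymptotic, and we have not optimized the constants. They require a separation of a few Doppler cells, whereas \cite{Wang} allows adjacent cells in a random scene. Theorem~\ref{thm:sv} improves on the order $KM\log N$ when $\log M=o(\log N)$, and Theorem~\ref{thm:rec} does so when $\log^4M=o(\log N)$. The fourth power comes from Theorem~\ref{thm:rv} and is not claimed to be optimal. We do not know whether the dependence of the overhead on $N$ can be removed entirely at a separation independent of $M$ and $N$.

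\appendices

\section{Proof of Lemma~\ref{lem:lift}}
\label{app:lift}

Define
\[
Q(\theta)=\frac1L\int\sum_j\chi_j[\bm A^H\bm c(\phi)]_jV(\theta-\phi-j\alpha)\,d\phi .
\]
The Fourier series of a triangle is
\[
\sum_j\chi_je(jy)=2L(1-2L|y|_\T)_+ .
\]
Let $v_n\in[0,1]$ be the coefficients of $V$, and let $\hat c_i(n)=\int c_i(\phi)e(n\phi)\,d\phi$. Then the coefficients of $Q$ are
\[
q_n=4v_n\sqrt{\frac ML}\sum_i\zeta_i\,(1-2L|n\alpha-X_i|_\T)_+\,\hat c_i(n).
\]
At most one term is nonzero. It is nonzero only if $n$ lies in the segment and is claimed by a node with label $m$. Thus the spectrum lies in $\Omega_m$, and Bessel's inequality gives \eqref{eq:norm}.

Since $v_n=1$ on the spectrum of $P$, for every $j$ we have
\[
P(\theta)=\int P(\phi+j\alpha)V(\theta-\phi-j\alpha)\,d\phi .
\]
Averaging over $0\le j<L$ and subtracting gives \eqref{eq:err}.

\section{Proofs of Lemmas~\ref{lem:load} and~\ref{lem:peel}}
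\label{app:load}

For Lemma~\ref{lem:load}, let $\phi$ be uniform on $\T$ and independent of $\alpha$. The points $\phi+j\alpha$ are then uniform and pairwise independent. Hence
\[
\E\Lambda_\Aset=2\int\lambda_\Aset\le4\omega(\Aset)/N\le\tau/2 .
\]
Since $\lambda_\Aset\lesssim M$ and $\chi_j\le1$,
\[
\operatorname{Var}\Lambda_\Aset\le\frac1{L^2}\sum_j\chi_j^2\int\lambda_\Aset^2\lesssim\frac{M\tau}L .
\]
Chebyshev's inequality proves the lemma.

For Lemma~\ref{lem:peel}, suppose that \eqref{eq:inv} holds at some $t<s$. We have $M\le R$, $\log L_t\lesssim\log(R\ell_t)$ and $\log L_{t+1}\lesssim\ell_t\log R$. By Markov's inequality, \eqref{eq:inv} fails at $t+1$ with conditional probability
\[
\lesssim\frac{M^4\log^4L_t\,\log^4L_{t+1}}{\kappa^3L_t}\lesssim\frac{\log^8(R\ell_t)}{\kappa^3(R\ell_t)^3}\lesssim\frac1{\kappa^3R^2}.
\]
If \eqref{eq:inv} holds at $t=s$, then $\ell_s=N$ and \eqref{eq:step} give $\E\,\omega(\Sset_{s+1})\lesssim\kappa^{-2}R^{-2}$. A nonempty set has weight at least $1$. The total failure probability is therefore $\lesssim s\kappa^{-3}R^{-2}$, which is at most $\epsilon/(2M)$ for large $c_0$.

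\section{Proof of Lemma~\ref{lem:l2}}
\label{app:l2}

Condition on the segments before $t$, and write $\Aset=\Sset_t$ and $L=L_t$. We may assume that $\Aset\ne\emptyset$. For $\phi\in\T$, let $\bm D_\Aset$ be the diagonal matrix with entries $\chi_j\lambda_\Aset(\phi+j\alpha)$, $|j|\le L^3$. Define $\bm D_\Sset$ in the same way, and put
\[
\bm Y(\phi)=\bm D_\Sset^{1/2}(\bm A^H\bm A-\bm I)\bm D_\Aset^{1/2}.
\]
Note that $\bm D_\Aset\preceq\bm D_\Sset$ and $\|\bm D_\Sset\|\lesssim1$.

\emph{Step 1: the norm of $\bm Y$.} Fix $\phi$ and $\alpha$ such that
\begin{equation}
\label{eq:light}
\Lambda_\Sset(\phi)\le\kappa/M,\qquad\Lambda_\Aset(\phi)\le\tau_t .
\end{equation}
Let $\bm a_i^H$ be row $i$ of $\bm A$, and put $\bm p_i=\bm D_\Sset^{1/2}\bm a_i$ and $\bm r_i=\bm D_\Aset^{1/2}\bm a_i$. Then
\[
\|\bm p_i\|_2^2\le4M\Lambda_\Sset(\phi)\le4\kappa,\qquad\|\bm r_i\|_2^2\le4M\tau_t\le4\kappa .
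\]
Also $\sum_i\E\bm p_i\bm p_i^H=\bm D_\Sset$ and $\sum_i\E\bm r_i\bm r_i^H=\bm D_\Aset$.

We apply Theorem~\ref{thm:mat} to $\bm Z_i=\bm p_i\bm r_i^H$, separately for even and odd $i$. We take $d=2L^3+1$ and $u=\log(16dL)\lesssim\log L$. Because
\[
\sum_i\E|\bm r_i^H\bm B^H\bm p_i|^2\le4M\tau_t\operatorname{tr}(\bm B^H\bm D_\Sset\bm B),
\]
the parameters satisfy $\sigma^2\lesssim\kappa$ and $v^2,b^2\lesssim M\tau_t$.

For $t\ge2$ we have $M\tau_t=\kappa/\log^4L$, so every term in \eqref{eq:bvh} is $\lesssim\kappa^{1/6}$. For $t=1$ we have $\Aset=\Sset$, so $\sigma^2,b\lesssim\kappa/\log L$, and \eqref{eq:bern} gives a bound $\lesssim\sqrt\kappa$. In both cases, for an absolute constant $c$,
\begin{equation}
\label{eq:Y}
\|\bm Y(\phi)\|\le c\kappa^{1/6}
\end{equation}
with probability at least $1-1/L$ over the table.

\emph{Step 2: the targets that are passed on.} Let $\Bset$ be the set of $\phi$ at which \eqref{eq:light} or \eqref{eq:Y} fails. Suppose that \eqref{eq:inv} holds. Since also $K\le N\kappa/(8M)$, Lemma~\ref{lem:load} applies to both loads. Together with Step~1 it gives
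\[
\E|\Bset|\lesssim\kappa^{-1}M^2(\log^4L)/L .
\]
Put $\beta(\theta)=L^{-1}\sum_{j=0}^{L-1}1_\Bset(\theta-j\alpha)$ and
\[
\Sset_{t+1}=\Big\{k\in\Aset:N\int W(\theta-\theta_k)\beta(\theta)\,d\theta>\kappa\Big\}.
\]
Summing over $k$ gives $\kappa|\Sset_{t+1}|\lesssim N\int\beta=N|\Bset|$. This proves \eqref{eq:step}.

\emph{Step 3: the filter.} Let $I$ be the segment with $2n_*$ pulses removed from each end. Then $|I|-N/(s+1)\gtrsim_sN$. Multiply the polynomial $H_k$ of \eqref{eq:interp} by the Fej\'er kernel of degree $n_*-1$, centered at $\theta_k$ and normalized to equal $1$ there. The product $G_k$ has spectrum in the core and satisfies
\[
G_k(\theta_l)=1_{\{k=l\}},\qquad|G_k(\theta)|\lesssim_sW(\theta-\theta_k).
\]

For $\bm u$ supported on $\Aset\setminus\Sset_{t+1}$, let $P=\sum_ku_kG_k$. Then $P(\theta_l)=u_l$ for all $l\in\Sset$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:P}
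|P(\theta)|^2\lesssim_s\lambda_\Aset(\theta)\sum_k|u_k|^2W(\theta-\theta_k).
\end{equation}
The vector in \eqref{eq:z} can therefore be written as $\bm z=\bm D_\Aset^{1/2}\bm g$, where
\begin{equation}
\label{eq:g}
\int\|\bm g(\phi)\|_2^2\,d\phi\lesssim_s(L/N)\|\bm u\|_2^2 .
\end{equation}

Apply Lemma~\ref{lem:lift} with $\bm c=\bm A\bm z$ outside $\Bset$ and $\bm c=\bm0$ on $\Bset$. Since $\bm D_\Aset\preceq\bm D_\Sset$, outside $\Bset$ we have
\[
\|\bm c\|_2^2\le\|\bm z\|_2^2+\|\bm Y\|\,\|\bm g\|_2^2\lesssim\|\bm g\|_2^2 .
\]
The bound on $\|Q\|_2$ now follows from \eqref{eq:norm} and \eqref{eq:g}.

\emph{Step 4: the error.} By \eqref{eq:err}, \eqref{eq:V} and Cauchy--Schwarz,
\[
\sum_{l\in\Sset}|Q(\theta_l)-u_l|^2\lesssim_s\frac NL\int\sum_j\chi_j\lambda_\Sset(\phi+j\alpha)|h_j|^2\,d\phi .
\]
On $\Bset$ we have $h_j=-z_j$. This part contributes $\lesssim N\int|P|^2\beta$. By \eqref{eq:P} and the definition of $\Sset_{t+1}$, that is $\lesssim_s\kappa\|\bm u\|_2^2$.

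Outside $\Bset$, the terms with $|j|\le L^3$ sum to $\|\bm Y\bm g\|_2^2\lesssim\kappa^{1/3}\|\bm g\|_2^2$. The other terms sum to $\lesssim(M/L)\|\bm c\|_2^2\lesssim\kappa\|\bm g\|_2^2$. Using \eqref{eq:g} completes the proof.

\section{Proof of Lemma~\ref{lem:unif}}
\label{app:unif}

Let $r=\lfloor cL/(M\log^4L)\rfloor$ for a small absolute constant $c$. For large $c_0$ we have $r\ge1$. For one parity class of rows, put
\[
Z=\sup_{\bm v}\Big|\sum_i\big(|\bm a_i^H\bm v|^2-\E|\bm a_i^H\bm v|^2\big)\Big|,
\]
where $\bm v$ ranges over the $r$-sparse unit vectors. Symmetrization and Theorem~\ref{thm:rv} give $\E Z\lesssim\sqrt c\,\sqrt{1+\E Z}$.

Each summand, and the variance of each sum, is at most $4rM/L$. For small $c$, Talagrand's inequality therefore gives $Z\le1/4$ with probability at least $1-1/(2L)$. Adding the two classes shows that, with probability at least $1-1/L$,
\[
\tfrac12\|\bm v\|_2\le\|\bm A\bm v\|_2\le2\|\bm v\|_2\quad\text{for all $r$-sparse }\bm v .
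\]

Split an arbitrary $\bm v$ into groups $\bm v_0,\bm v_1,\dots$ of $r$ entries, in order of decreasing modulus. Then $\sum_{i\ge1}\|\bm v_i\|_2\le\|\bm v\|_1/\sqrt r$, and so
\[
\|\bm v\|_2\le2\|\bm A\bm v\|_2+5\|\bm v\|_1/\sqrt r .
\]
Both sides are support functions of compact convex sets. The resulting inclusion says that for every $\bm z$ there is a $\bm c$ with
\[
\|\bm c\|_2\le2\|\bm z\|_2,\qquad\|\bm A^H\bm c-\bm z\|_\infty\le5\|\bm z\|_2/\sqrt r .
\]

For $\bm z=\bm z(\phi)$, choose such a $\bm c$ of least norm. This choice is measurable. Since $\int\|\bm z\|_2^2\lesssim L\|P\|_2^2$, \eqref{eq:norm} gives $\|Q\|_2\lesssim\sqrt M\|P\|_2$.

For $|j|>L^3$ we have $|h_j|\le4\sqrt M\|\bm z\|_2$. Hence \eqref{eq:err} and \eqref{eq:V} give
\[
\|Q-P\|_\infty\lesssim_s\Big(\frac1{\sqrt r}+\frac{\sqrt M}{L^2}\Big)\sup_\phi\|\bm z(\phi)\|_2 .
\]
The first term dominates. Substituting the value of $r$ proves the lemma.

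\section{Proof of Lemma~\ref{lem:atoms}}
\label{app:atoms}

Put $n_1=\lceil2/\delta\rceil$ and $n_2=\lfloor N/(8s)\rfloor$. Then $n_2\delta\gtrsim\Delta$, and $2n_1\le n_2$ for large $\Delta$. Take $H_k$ from \eqref{eq:interp} with $|I|=n_1$, so that $|H_k|^2\le2$. Let
\[
B_k(\theta)=|H_k(\theta)|^2\big(1-b_k\sin2\pi n_1(\theta-\theta_k)\big),
\]
where $b_k$ is chosen so that $B_k'(\theta_k)=0$. Bernstein's inequality gives $|b_k|\le2$. Thus $|B_k|\le6$, its degree is at most $2n_1$, it equals $1$ at $\theta_k$, and it has double zeros at the other $\theta_l$.

The normalized Fej\'er kernel satisfies, for an absolute $c>0$,
\[
\Phi(\theta):=\Big(\frac{\sin\pi n_2\theta}{n_2\sin\pi\theta}\Big)^2\le\frac1{1+cn_2^2|\theta|_\T^2}.
\]
Let $n_0$ be an integer at the center of the core, and define
\begin{align*}
F_k(\theta)&=B_k(\theta)\,\Phi(\theta-\theta_k)\,e(-n_0(\theta-\theta_k)),\\
\tilde F_k(\theta)&=F_k(\theta)\sin2\pi n_2(\theta-\theta_k).
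\end{align*}
Their spectra lie within $3n_2$ of $n_0$, and hence in the core. Property~1 is immediate. Property~2 follows from $|F_k'(\theta_k)|\le2\pi N$, $\tilde F_k(\theta_k)=0$ and $\tilde F_k'(\theta_k)=2\pi n_2$.

For Property~3, let $\nu_l$ be the velocity nearest to $\nu$, and put $x=\min(|\nu-\nu_l|,\delta)$. For all $m$ and $k$,
\[
|\xi_m(\nu-\nu_k)|_\T\ge d_k:=\min\big(|\nu-\nu_k|,\ 1-\xi_{M-1}|\nu-\nu_k|\big).
\]
Separation gives $d_l\ge x$ and $\sum_{k\ne l}d_k^{-2}\lesssim\delta^{-2}$. By Bernstein's inequality and Taylor's formula,
\[
|B_k(\xi_m\nu)-1_{\{k=l\}}|\lesssim(x/\delta)^2 .
\]
Therefore, for an absolute constant $c'$,
\[
\sum_k\max_m|F_k^{(m)}(\xi_m\nu)|\le\frac{1+c'(x/\delta)^2}{1+c(n_2x)^2}+\frac{c'(x/\delta)^2}{(n_2\delta)^2}.
\]
For large $\Delta$ the right side is at most $1-c''\min(1,(n_2x)^2)$, with an absolute $c''>0$. Finally, $\min(1,n_2x)\gtrsim_s\varrho(\nu)$.

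\section{Proof of Lemma~\ref{lem:exact}}
\label{app:exact}

\emph{Step 1: the assignment.} Using the load of segment $t$, define
\[
\Sset_{t+1}=\{k\in\Sset_t:\Lambda_{\Sset_t}(\theta_k)>4\tau_t\}.
\]
A shift by at most $1/N$ changes $W$ by a factor of at most $4$. Each $k\in\Sset_{t+1}$ is therefore the center of an interval of length $1/N$ on which $\Lambda_{\Sset_t}>\tau_t$. These intervals are disjoint, so
\[
\omega(\Sset_{t+1})\le(M+1)N\,|\{\Lambda_{\Sset_t}>\tau_t\}| .
\]
Lemma~\ref{lem:load} now gives \eqref{eq:step}. By Lemma~\ref{lem:peel} and a union bound, with probability at least $1-\epsilon/M$ we have $\Sset_{s+1}=\emptyset$ and all $s$ tables satisfy Lemma~\ref{lem:unif}. Assign $\Aset_t=\Sset_t\setminus\Sset_{t+1}$ to segment $t$.

\emph{Step 2: the assigned targets have small load everywhere.} Fix $t$ with $\Aset_t\ne\emptyset$, and fix $\phi$. Among $k\in\Aset_t$ and $0\le j<L$, let $(k_0,j_0)$ minimize $|\phi+j\alpha-\theta_k|_\T$. Every such pair $(k,j)$ satisfies
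\[
|\theta_{k_0}+(j-j_0)\alpha-\theta_k|_\T\le2|\phi+j\alpha-\theta_k|_\T .
\]
Since $\chi_{j-j_0}\ge4/\pi^2$, it follows that
\begin{equation}
\label{eq:max}
\frac1L\sum_{j=0}^{L-1}\lambda_{\Aset_t}(\phi+j\alpha)\le\pi^2\Lambda_{\Sset_t}(\theta_{k_0})\le4\pi^2\tau_t .
\end{equation}

\emph{Step 3: approximation.} Let $P_t$ be the part of $P$ that belongs to $\Aset_t$. By Lemma~\ref{lem:atoms} and Cauchy--Schwarz, $|P_t|^2\lesssim_s\lambda_{\Aset_t}$. In particular, $\|P_t\|_2^2\lesssim_sK/N$. Apply Lemma~\ref{lem:unif} to each $P_t$, use \eqref{eq:max}, and add. This gives $Q^{(1)}$ with spectrum in $\Omega_m$ and
\[
\|Q^{(1)}-P\|_\infty\lesssim_s\sqrt\kappa,\qquad\|Q^{(1)}\|_2\lesssim_s\sqrt{KM/N}.
\]
The construction works for all admissible coefficients on the same event, so it can be repeated.

\emph{Step 4: exact interpolation.} Put $P^{(1)}=P$. Given $P^{(i)}$ and $Q^{(i)}$, let $P^{(i+1)}$ be the combination of the $F_k$ and $\tilde F_k$ that has the same values and derivatives as $P^{(i)}-Q^{(i)}$ at all $\theta_k$. Obtain $Q^{(i+1)}$ from $P^{(i+1)}$ by Step~3, after rescaling.

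By Bernstein's inequality, Lemma~\ref{lem:atoms} and induction, there is a $\gamma\lesssim_s\sqrt\kappa$ such that $\|P^{(i)}-Q^{(i)}\|_\infty\le\gamma^i$ and the coefficients of $P^{(i+1)}$ have modulus at most $\gamma^i$. Here we use $\omega_k\ge1$. It follows that $\|P^{(i+1)}\|_\infty\lesssim_s\gamma^i$.

For small $\kappa$ we have $\gamma\le1/2$. Then $Q=\sum_iQ^{(i)}$ converges and has the required $\ell_2$ bound. Moreover,
\[
Q-P=\sum_{i\ge1}\big(Q^{(i)}-P^{(i)}+P^{(i+1)}\big).
\]
Every term has double zeros at the $\theta_k$, and the sum has modulus $\lesssim_s\sqrt\kappa$.

\section{Proof of Theorem~\ref{thm:rec}}
\label{app:rec}

We pass from filters to error bounds as in \cite{CFG}. Condition \eqref{eq:cond2} gives $2K\le N\tau_1/8$.

Given polynomials $Q_m$ with spectra in $\Omega_m$, let $\bm Q(\nu)$ have entries $Q_m(\xi_m\nu)$. The integral $\int_{\mathbb{V}}\bm Q^Hd\bm\mu'$ is $\sqrt{N/M}$ times the inner product of their coefficients with $\bm\Psi\bm\mu'$. Since $\|\bm\Psi(\hat{\bm\mu}-\bm\mu)\|_2\le2\eta$,
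\begin{equation}
\label{eq:pair}
\Big|\int_{\mathbb{V}}\bm Q^Hd(\hat{\bm\mu}-\bm\mu)\Big|\le2\eta\Big(\frac NM\sum_m\|Q_m\|_2^2\Big)^{1/2}.
\end{equation}

\emph{Step 1: misplaced mass for $p=2$.} Let $\bm u_k=\bm x_k/\|\bm x_k\|_2$, and put
\[
\rho_m^2=\frac1M+\frac1K\sum_k|[\bm u_k]_m|^2 .
\]
Then $\sum_m\rho_m^2=2$. On carrier $m$ use the weights $\omega_k=1+|[\bm u_k]_m|^2/\rho_m^2$. They lie in $[1,M+1]$ and sum to at most $2K$. With probability at least $1-\epsilon$, Lemma~\ref{lem:exact} holds for every carrier.

Apply it to $P_m/\rho_m$, where $P_m=\sum_k[\bm u_k]_mF_k^{(m)}$. With Bernstein's inequality and the double zeros, we obtain $Q_m$ such that
\begin{align*}
|(Q_m-P_m)(\xi_m\nu)|&\lesssim_s\sqrt\kappa\,\rho_m\varrho(\nu)^2,\\
\|Q_m\|_2&\lesssim_s\rho_m\sqrt{KM/N}.
\end{align*}
For small $\kappa$, Property~3 of Lemma~\ref{lem:atoms} and the triangle inequality give
\[
\bm Q(\nu_k)=\bm u_k,\qquad1-\|\bm Q(\nu)\|_2\gtrsim_s\varrho(\nu)^2 .
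\]

Since $\bm\mu$ is feasible, $|\hat{\bm\mu}|_2(\mathbb{V})\le|\bm\mu|_2(\mathbb{V})=\int_{\mathbb{V}}\bm Q^Hd\bm\mu$. Hence, by \eqref{eq:pair},
\[
\int_{\mathbb{V}}(1-\|\bm Q\|_2)\,d|\hat{\bm\mu}|_2\le\operatorname{Re}\int_{\mathbb{V}}\bm Q^Hd(\bm\mu-\hat{\bm\mu})\lesssim_s\sqrt K\eta .
\]
Because $|\hat{\bm\mu}|_1\le\sqrt M|\hat{\bm\mu}|_2$, we conclude that
\begin{equation}
\label{eq:far}
\int_{\mathbb{V}}\varrho^2\,d|\hat{\bm\mu}|_1\lesssim_s\sqrt{KM}\,\eta .
\end{equation}

\emph{Step 2: misplaced mass for $p=1$.} Use $\omega_k=1$, so that the event does not depend on the profiles. Let $\bm u_k$ be the entrywise sign of $\bm x_k$, and apply Lemma~\ref{lem:exact} to $P_m$ itself. Then $\bm Q(\nu_k)=\bm u_k$ and $1-\|\bm Q(\nu)\|_\infty\gtrsim_s\varrho(\nu)^2$. The right side of \eqref{eq:pair} is now $\lesssim_s\sqrt{KM}\eta$. The argument of Step~1, with the $\ell_1$ and $\ell_\infty$ norms, gives \eqref{eq:far}.

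\emph{Step 3: the profiles.} In either case let $\bm v_k$ be the entrywise sign of $\hat{\bm\mu}(\mathbb{U}_k)-\bm x_k$. Since $\omega_k\ge1$, Lemmas~\ref{lem:atoms} and~\ref{lem:exact} provide, on the same event, polynomials $Q_m$ with value $[\bm v_k]_m$ and derivative $0$ at each $\xi_m\nu_k$. They satisfy $\|Q_m\|_\infty\lesssim_s1$ and $\|Q_m\|_2\lesssim_s\sqrt{KM/N}$.

Put $\bm v(\nu)=\sum_k\bm v_k1_{\mathbb{U}_k}(\nu)$. Bernstein's inequality gives $\|\bm v(\nu)-\bm Q(\nu)\|_\infty\lesssim_s\varrho(\nu)^2$. As $\varrho$ vanishes on the support of $\bm\mu$, \eqref{eq:pair} yields
\begin{align*}
\sum_k\|\hat{\bm\mu}(\mathbb{U}_k)-\bm x_k\|_1&=\int_{\mathbb{V}}\bm v^Hd(\hat{\bm\mu}-\bm\mu)\\
&\lesssim_s\sqrt{KM}\,\eta+\int_{\mathbb{V}}\varrho^2\,d|\hat{\bm\mu}|_1 .
\end{align*}
With \eqref{eq:far}, this proves \eqref{eq:bound}. If $\eta=0$, then $\hat{\bm\mu}$ is supported on the points $\nu_k$ and has the masses $\bm x_k$.

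\section{Proof of Theorem~\ref{thm:det}}
\label{app:det}

We place a combinatorial cube among the unobserved pulses. The idea follows Bourgain's example for the Walsh system, described in \cite{GMPT}.

Let $N'=\lfloor N/D\rfloor$. The velocities $q/N'$, $0\le q<N'$, are $D/N$-separated. Some carrier $m$ has at most $N/M\le N'/2$ pulses. The set $\Aset$ of residues modulo $N'$ that $\Omega_m$ misses thus has density at least $1/2$.

Let $d=\lfloor\log_2\log_2N'\rfloor-1$, and draw $h_0,\dots,h_d$ independently and uniformly modulo $N'$. By $d$ applications of Cauchy--Schwarz, all the points $h_0+\sum_{i\in I}h_i$, $I\subset\{1,\dots,d\}$, lie in $\Aset$ with probability at least $2^{-2^d}\ge1/\sqrt{N'}$. A nontrivial relation $\sum_{i\ge1}b_ih_i\equiv0$ with integers $|b_i|\le2$ exists with probability at most $2\cdot5^d/N'$. For large $N$ we can therefore fix such a cube in $\Aset$ with no relation.

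Let $f_n=\sum_qa_qe(qn/N')$ be the indicator of this cube. Then $\|\bm a\|_2^2=2^d/N'$ and
\[
|a_q|=\frac{2^{d/2}}{N'}\prod_{i=1}^d\sqrt{1+\cos(2\pi h_iq/N')} .
\]
Taylor's formula gives $\sqrt{1+x}\le1+x/2-x^2/24$ on $[-1,1]$. Insert this bound, expand the product and sum over $q$. Since there are no relations, only the constant term survives. Hence
\[
\|\bm a\|_1\le2^{d/2}(47/48)^d\lesssim\sqrt N(\log N)^{-0.03}\|\bm a\|_2 .
\]

Let $\bm a'$ retain the $K$ largest entries of $\bm a$. Then
\[
\|\bm a-\bm a'\|_2\le\|\bm a\|_1/\sqrt K\lesssim(\log N)^{-0.02}\|\bm a\|_2 .
\]
Take the $K$ corresponding velocities, and let $\bm x$ equal $\bm a'$ on carrier $m$ and zero on the others. Since $f$ vanishes on $\Omega_m$, the echo of $\bm a'$ there is the negative of the echo of $\bm a-\bm a'$. Parseval's identity over complete periods gives $\|\bm\Psi_\Sset\bm x\|_2^2\le2M\|\bm a-\bm a'\|_2^2$. For large $N$ we have $\|\bm x\|_2\ge\|\bm a\|_2/2$, and the theorem follows.

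\begin{thebibliography}{99}
\footnotesize

\bibitem{Axelsson} S. R. J. Axelsson, ``Analysis of random step frequency radar and comparison with experiments,'' \emph{IEEE Trans. Geosci. Remote Sens.}, vol. 45, no. 4, 2007.

\bibitem{Huang} T. Huang, Y. Liu, X. Xu, Y. C. Eldar, and X. Wang, ``Analysis of frequency agile radar via compressed sensing,'' \emph{IEEE Trans. Signal Process.}, vol. 66, no. 23, 2018.

\bibitem{Wang} L. Wang, T. Huang, and Y. Liu, ``Theoretical analysis for extended target recovery in randomized stepped frequency radars,'' arXiv:1908.02929, 2019.

\bibitem{Bajwa} W. U. Bajwa, M. F. Duarte, and R. Calderbank, ``Conditioning of random block subdictionaries with applications to block-sparse recovery and regression,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 7, 2015.

\bibitem{Li} Y. Li, T. Huang, X. Xu, Y. Liu, L. Wang, and Y. C. Eldar, ``Phase transitions in frequency agile radar using compressed sensing,'' \emph{IEEE Trans. Signal Process.}, vol. 69, 2021.

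\bibitem{Chen} Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, ``A linear sparsity guarantee on random supports for subsampled unitary matrices,'' arXiv:2612.01557, 2026.

\bibitem{Projection} ``A projection criterion for Gaussian phase transitions in basis pursuit,'' arXiv:2612.44452.

\bibitem{CRT} E. J. Cand\`es, J. Romberg, and T. Tao, ``Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 2, 2006.

\bibitem{Tang} G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, ``Compressed sensing off the grid,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 11, 2013.

\bibitem{Yang} Z. Yang and L. Xie, ``Exact joint sparse frequency recovery via optimization methods,'' \emph{IEEE Trans. Signal Process.}, vol. 64, no. 19, 2016.

\bibitem{Poon} C. Poon, N. Keriven, and G. Peyr\'e, ``The geometry of off-the-grid compressed sensing,'' \emph{Found. Comput. Math.}, vol. 23, 2023.

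\bibitem{BIK} W. Burstein, A. Iosevich, and B. Krause, ``A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems,'' arXiv:2610.39025, 2026.

\bibitem{MSS} A. W. Marcus, D. A. Spielman, and N. Srivastava, ``Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem,'' \emph{Ann. of Math.}, vol. 182, 2015.

\bibitem{NOU} S. Nitzan, A. Olevskii, and A. Ulanovskii, ``Exponential frames on unbounded sets,'' \emph{Proc. Amer. Math. Soc.}, vol. 144, 2016.

\bibitem{Matei} B. Matei and Y. Meyer, ``Simple quasicrystals are sets of stable sampling,'' \emph{Complex Var. Elliptic Equ.}, vol. 55, 2010.

\bibitem{Gilbert} A. C. Gilbert, S. Guha, P. Indyk, S. Muthukrishnan, and M. Strauss, ``Near-optimal sparse Fourier representations via sampling,'' in \emph{Proc. STOC}, 2002.

\bibitem{HIKP} H. Hassanieh, P. Indyk, D. Katabi, and E. Price, ``Nearly optimal sparse Fourier transform,'' in \emph{Proc. STOC}, 2012.

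\bibitem{Kapralov} M. Kapralov, ``Sample efficient estimation and recovery in sparse FFT via isolation on average,'' in \emph{Proc. FOCS}, 2017.

\bibitem{MV} H. L. Montgomery and R. C. Vaughan, ``Hilbert's inequality,'' \emph{J. London Math. Soc. (2)}, vol. 8, 1974.

\bibitem{RV} M. Rudelson and R. Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol. 61, no. 8, 2008.

\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{KR} T. Klein and E. Rio, ``Concentration around the mean for maxima of empirical processes,'' \emph{Ann. Probab.}, vol. 33, no. 3, 2005.

\bibitem{Tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, 2012.

\bibitem{BvH} T. Brailovskaya and R. van Handel, ``Universality and sharp matrix concentration inequalities,'' \emph{Geom. Funct. Anal.}, vol. 34, 2024.

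\bibitem{Woj} P. Wojtaszczyk, ``Stability and instance optimality for Gaussian measurements in compressed sensing,'' \emph{Found. Comput. Math.}, vol. 10, 2010.

\bibitem{CFG} E. J. Cand\`es and C. Fernandez-Granda, ``Super-resolution from noisy data,'' \emph{J. Fourier Anal. Appl.}, vol. 19, 2013.

\bibitem{GMPT} O. Gu\'edon, S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann, ``Majorizing measures and proportional subsets of bounded orthonormal systems,'' \emph{Rev. Mat. Iberoam.}, vol. 24, no. 3, 2008.

\end{thebibliography}

\end{document}
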